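# The Minimax Regret of an Information Structure

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A chain of agents repeatedly pays convex costs that couple neighboring decisions. An information structure specifies which past decisions and costs each agent sees in each round. We determine the minimax regret of every information structure with perfect recall, up to a factor that is subpolynomial in the horizon $T$ and independent of the number of agents. The answer depends only on when the costs on each segment of the chain become common knowledge on that segment. It gives an exact criterion for sublinear regret, and it is accurate to logarithmic factors when costs arrive in order. In particular, if news takes $k^\alpha$ rounds to cross $k$ links, then $\sqrt T$ regret is attainable for $\alpha<2$ and unattainable for $\alpha>2$. Losing each cost report independently with probability $p$ adds regret of about $\sqrt p\,T$, rather than $pT$.**

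## I. Introduction

Suppose that the generators along a power line must keep their outputs compatible while demand changes unpredictably. Each generator learns about nearby conditions quickly. Reports from farther away arrive late, out of order, or never, and no two generators receive the same reports. How much does a given pattern of this kind cost the team?

Raginsky, Kiarashi and Willett [1] supplied the language for this question. They extended Witsenhausen's information structures [2] to include knowledge of past cost functions, and they attached a minimax regret to each structure. They then bounded this regret for one family, in which each agent sees a fixed neighborhood. We ask for the regret *as a function of the structure*. Three features separate this problem from online learning with delays:

- *Coupled decisions* – agents act simultaneously and can be charged for disagreeing.
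- *Unequal knowledge* – each agent may know almost every past cost, although almost no round is fully known to all of them.
- *Indirect dependence* – a subgradient depends on the neighbors' decisions, and through them on costs that the agent may never see.

We show that a single combinatorial quantity controls the regret. For the upper bound, we run dual averaging and let a sparse hierarchy of agents hold information back until everyone it could influence has received it. For the lower bound, we show that agents who each miss a different piece of data cannot exploit the remaining data without disagreeing. Both arguments extend to trees of bounded degree.

### A. Related work

The closest work is [1], which obtains $O(\sqrt T)$ regret with a neighborhood radius of order $T^{3/2}\log T$, building on the single-stage results of [3]. Lee, Nedić and Raginsky [4] give consensus-based upper bounds for nonseparable team costs. Lin *et al.* [5] prove nearly matching competitive ratios for fixed-radius information, with smooth costs, strong convexity and predictions. Nearly optimal regret is known for the different problem in which every agent outputs a whole decision vector and communicates by gossip [6]. Freshness and locality are compared for stochastic environments in [7]. To our knowledge, no earlier work gives matching bounds for a coupled team under a general information structure.

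For one decision per round, constant delays are treated in [8] and variable delays in [9]. A lower bound for nonincreasing delay sequences appears in [10]. Hsieh *et al.* [11] give upper bounds under arbitrary availability of gradients, with one active agent per round. We take delayed dual averaging from [11], and the device of repeating a loss while it is unobserved from [8], [10].

Several other ingredients are borrowed. Signaling through the low-order digits of a decision is classical [12]. Our strategy is partially nested in the spirit of Ho and Chu [13], and the link between coordination and common knowledge is developed by Halpern and Moses [14]. The noise in our lower bound is the binary tree mechanism of differential privacy [15], [16]. We use it to rotate an angle in small steps, as in arguments of Mermin–Wagner type [17].

### B. Notation

We write $[k]=\{1,\dots,k\}$ and $a\wedge b=\min\{a,b\}$. The projection of $\mathbb R$ onto $[0,1]$ is $\Pi$, the indicator vector of a set $S$ is $\mathbf 1_S$, and the all-ones vector is $\mathbf 1$. Logarithms are binary. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to constant factors.

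## II. The model

There are $n\ge2$ agents and $T\ge2$ rounds. *Link* $e\in[n-1]$ joins agents $e$ and $e+1$. In round $t$, agent $i$ plays $U_{i,t}\in[0,1]$ and the team pays $f_t(U_t)$, where
$$f_t(u)=\frac1n\sum_{e=1}^{n-1}f_{e,t}(u_e,u_{e+1}).$$
The local costs belong to the class $\mathcal C$ of convex $1$-Lipschitz functions on $[0,1]^2$. We set the regularizer of [1] to zero. For the upper bounds, a Lipschitz regularizer can be absorbed into the costs.

An *information structure* $\mathbf I$ consists of sets
$$D_i^t\subseteq[n]\times[t-1],\qquad F_i^t\subseteq[n-1]\times[t-1].$$
A strategy makes $U_{i,t}$ a Borel function of the decisions indexed by $D_i^t$, the costs indexed by $F_i^t$, and auxiliary randomness. Our upper bounds use no randomness, and our lower bounds allow all of it to be shared. As in [1], the structure is fixed in advance, and the minimax regret is
$$R^*(\mathbf I)=\inf_{\text{strategies}}\ \sup_{f_1,\dots,f_T}\Big\{\mathbb E\sum_{t=1}^Tf_t(U_t)-\min_{u\in[0,1]^n}\sum_{t=1}^Tf_t(u)\Big\}.$$

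### A. Knowledge and delays

The costs that can reach agent $i$ by round $t$ are indexed by the recursively defined set
$$K_i^t=F_i^t\cup\bigcup_{(j,s)\in D_i^t}K_j^s .$$
Call a family of Borel rules $u_{i,t}$ *admissible* if each $u_{i,t}$ depends only on the costs indexed by $K_i^t$. By Lemma A.1, every strategy is admissible once its randomness is fixed, and every admissible family can be implemented to arbitrary accuracy.

**Definition 1.** *The structure has* perfect recall *if $K_i^t\subseteq K_i^{t+1}$ for all $i$ and $t<T$. It is* ordered *if, in addition, $(e,s)\in K_i^t$ implies $(e,s')\in K_i^t$ for all $s'<s$.*

Perfect recall holds if agents remember their observations, or if each agent sees its own previous decision. We assume it throughout.

Let the *delay* $d_i(e,s)$ be the least value of $t-s$ with $(e,s)\in K_i^t$, or $T$ if there is no such $t\le T$. Then, for $s<t\le T$,
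$$(e,s)\in K_i^t\iff t-s\ge d_i(e,s).\tag{1}$$
In an ordered structure, $s+d_i(e,s)$ is nondecreasing in $s$.

## III. Problem formulation and main result

A *segment* $J$ is a nonempty set of consecutive links, and $V(J)$ is the set of their endpoints. The costs of round $s$ on $J$ become common knowledge in $V(J)$ after the delay
$$d_J(s)=\max_{i\in V(J),\,e\in J}d_i(e,s).\tag{2}$$

**Definition 2.** *A set $A\subseteq[T]$ is* $J$-blind *if $t-s<d_J(s)$ for all $s<t$ in $A$. Put*
$$\beta(J)=\max_{\mathcal A}\Big(\sum_{A\in\mathcal A}|A|^2\Big)^{1/2},\qquad \Psi(\mathbf I)=\frac1n\max_{\mathcal J}\sum_{J\in\mathcal J}\beta(J),$$
*where $\mathcal A$ ranges over partitions of $[T]$ into $J$-blind sets, and $\mathcal J$ ranges over families of pairwise disjoint segments.*

Singletons are blind, so $\sqrt T\le\beta(J)\le T$ and $\sqrt T/2\le\Psi\le T$.

**Theorem 1.** *Let $\mathbf I$ have perfect recall, and put $\Psi=\Psi(\mathbf I)$ and $\lambda=\log(2T/\Psi)\le3\log T$. Then*
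$$c\,\lambda^{-3/2}\,\Psi\ \le\ R^*(\mathbf I)\ \le\ 2^{C\sqrt{\log T}}\,\Psi .$$
*Moreover, $R^*(\mathbf I)\le CT^{2/3}\Psi^{1/3}$. If $\mathbf I$ is ordered, then $R^*(\mathbf I)\le C\lambda\Psi$.*

Thus $R^*$ and $\Psi$ have the same exponent in $T$ along any sequence of structures, however $n$ grows. Also, $R^*=o(T)$ *if and only if* $\Psi=o(T)$. We do not know whether a polylogarithmic factor suffices for unordered structures.

For many structures the proof gives the regret up to constants. Define the *distance* from agent $i$ to link $e$ as the least $|J|$ with $e\in J$ and $i\in V(J)$. For a nondecreasing function $\tau$ with positive integer values, let $\mathbf I_\tau$ reveal no decisions, and reveal each cost at distance $k$ after $\tau(k)$ rounds.

**Corollary 1.** *We have*
$$c\max_{k<n}\frac{\sqrt{\tau(k)\wedge T}}{k}\ \le\ \frac{R^*(\mathbf I_\tau)}{\sqrt T}\ \le\ C\sum_{j\ge1}\frac{\sqrt{\tau(2^j)\wedge T}}{2^j}.$$

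*(a) Let $\tau(k)=\lceil k^\alpha\rceil$ and $n>T$. Then $R^*\asymp\sqrt T$ for $0\le\alpha<2$, and $R^*\asymp T^{1-1/\alpha}$ for $\alpha>2$, with constants depending on $\alpha$. For $\alpha=2$, $R^*=O(\sqrt T\log T)$.*

*(b) Let $\tau(k)=1$ for $k\le r$ and $\tau(k)=\Delta\le T$ for $k>r$, where $1\le r<n-1$. Then*
$$R^*\asymp\sqrt T+\sqrt{T\Delta}/r .$$

By (a), news needs to travel only slightly faster than diffusion. The neighborhoods of [1] relay news at least one link per round, so even radius one gives $O(\sqrt T)$ regret. That special case also follows directly from coordinatewise subgradient descent. In (b), a team that relied only on the delayed broadcast would have regret of order $\sqrt{T\Delta}$ [8]. A radius of order $\sqrt\Delta$ is necessary and sufficient to cancel the delay.

**Corollary 2.** *Suppose that no decisions are observed, and that the report of each cost $f_{e,s}$ to each agent either arrives in round $s+1$ or is lost.*

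*(a) If each agent loses precisely the reports from $N$ rounds in $[T-1]$, which may depend on the agent, then $\Psi\asymp\sqrt T+N$.*

*(b) If $\mathbf I$ is drawn by losing each report independently with probability $p>0$, and $n>\lceil p^{-1/2}\rceil$, then $\mathbb E\Psi\asymp\sqrt T+\sqrt p\,T$.*

Up to the factors in Theorem 1, a loss rate $p$ therefore costs $pT$ when whole rounds are lost and $\sqrt p\,T$ when the losses are scattered.

Section IV describes the strategy, and Section V develops the tool for the lower bound. Theorem 1 is proved in Section VI and the corollaries in Section VII.

## IV. The proposed solution

Fix integers $B\ge2$ and $h\ge1$. The *level* of agent $i$ is the largest $j\le h$ such that $B^j$ divides $i$. For $j\in[h]$, a *$j$-block* is a maximal run of consecutive agents whose levels are less than $j$. If agent $i$ has level $j<h$, let $Q(i)$ be the $(j+1)$-block containing it.

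For a block $Q$, let $J(Q)$ be the segment of links with an endpoint in $Q$. We abbreviate $d_{J(Q)}$ and $\beta(J(Q))$ to $d_Q$ and $\beta(Q)$. Distinct $j$-blocks have disjoint segments, and each contains fewer than $B$ agents of level $j-1$. Hence
$$\frac1n\sum_{i:\ \mathrm{level}(i)<h}\beta(Q(i))\le hB\,\Psi.\tag{3}$$

Agents of level $h$ always play $1/2$. The others play
$$u_{i,t}=\Pi\Big(\frac12-\eta_{i,t}\sum_{s\in S_{i,t}}g_{i,s}\Big).\tag{4}$$
To define $g_{i,s}$, take the subgradient of least norm of each $f_{e,s}$ at $(u_{e,s},u_{e+1,s})$, and add the components belonging to agent $i$. Thus $|g_{i,s}|\le2$. The sets $S_{i,t}$ are given by one of two rules.

**Rule I.** Let $S_{i,t}=\{s:\ s+d_{Q(i)}(s)\le t\}$. All rounds are said to have the same *type*.

**Rule II.** Let $k_Q(s)=\lceil\log_B d_Q(s)\rceil$. For agent $i$, the *type* of round $s$ is the list of the numbers $k_Q(s)$ over the blocks containing $i$, in increasing order of level. Let
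$$S_{i,t}=\{s\text{ of the same type as }t:\ s+B^{k_{Q(i)}(s)}\le t\}.$$

Under either rule, an agent runs a separate copy of delayed dual averaging for each type. Each copy uses the constant step size of Lemma A.2, which does not depend on the costs. The types in Rule II prevent a slowly reported cost from influencing distant agents through a later, quickly reported round.

**Lemma 1.** *Rule II is always admissible. Rule I is admissible if $\mathbf I$ is ordered or if $h=1$.*

*Proof.* Unroll the recursion (4). The decision $u_{i,t}$ can depend on $f_{e,s}$ only if there are rounds $s=s_0<\dots<s_m=t$ and agents $i_1,\dots,i_m=i$, all of level less than $h$, such that:

- $i_1$ is an endpoint of $e$;
- consecutive agents in the list are equal or adjacent;
- $s_{l-1}\in S_{i_l,s_l}$ for every $l\in[m]$.

Let $i_p$ be the first agent of highest level in the list, and put $Q=Q(i_p)$. The list never crosses an agent of higher level, so it stays in $Q$. In particular, $e\in J(Q)$ and $i\in V(J(Q))$. By (1) and (2), it suffices to prove $t\ge s+d_Q(s)$.

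Under Rule I,
$$t\ge s_p\ge s_{p-1}+d_Q(s_{p-1})\ge s+d_Q(s).$$
The last step holds by monotonicity if $\mathbf I$ is ordered, and because $p=1$ if $h=1$.

Under Rule II, $k_Q$ is a component of the type for every agent in the list. Hence $k_Q(s_0)=\dots=k_Q(s_m)$, and
$$t-s\ge s_p-s_{p-1}\ge B^{k_Q(s)}\ge d_Q(s).\qquad\square$$

Each agent can therefore recompute every decision and subgradient that it needs from the costs it knows.

## V. Hard signals: construction and analysis

The agent attaining the maximum in (2) may change from round to round. We need signals that are strongly correlated, so that hindsight is valuable. Yet agents who each miss just one signal must be unable to use this correlation while staying in agreement. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Theorem 2.** *For each $\ell\ge2$ there are a positive integer $M\le C\log^{3/2}\ell$ and a random vector $Y\in\mathbb T^\ell$ with the following properties.*

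*(i) The law of $Y$ is invariant under adding a common angle to all coordinates.*

*(ii) If $a_1,\dots,a_\ell\ge0$, then $\mathbb E|\sum_la_l\cos Y_l|\ge\frac14\sum_la_l$.*

*(iii) Let $x_1,\dots,x_\ell:\mathbb T^\ell\to[0,1]$ be Borel functions such that $x_l$ does not depend on coordinate $l$. Then, for all $j,k\in[\ell]$,*
$$\big|\mathbb E[x_k(Y)\cos Y_j]\big|\le(2M+1)\,\omega,\qquad\text{where }\ \omega=\mathbb E\sum_{l<\ell}|x_l(Y)-x_{l+1}(Y)|.$$

*Proof.* Put $q=\lfloor\log\ell\rfloor+1$, $M=\lceil5q^{3/2}\rceil$ and $\delta=\pi/M$. For each dyadic interval $I=\{a2^j+1,\dots,(a+1)2^j\}$ contained in $[\ell]$, draw an independent variable $\xi_I$ with density proportional to $\exp(-\sqrt{2q}\,|\xi|)$. It has mean zero and variance $1/q$. With an independent uniform angle $\theta$, define
$$Z=\sum_I\xi_I\mathbf 1_I,\qquad Y=\theta\mathbf 1+Z\pmod{2\pi}.$$
Property (i) is immediate.

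Each coordinate lies in at most $q$ intervals, so $\mathbb EZ_l^2\le1$. Therefore
$$\mathbb E[\cos\theta\cos Y_l]=\tfrac12\mathbb E\cos Z_l\ge\tfrac12\big(1-\tfrac12\mathbb EZ_l^2\big)\ge\tfrac14 .$$
Since $|\cos\theta|\le1$, this gives (ii).

For (iii), define the hybrids $Y^l=Y+\delta\mathbf 1_{[l]}$, with $Y^0=Y$. The set $[l]$ is a disjoint union of at most $q$ dyadic intervals. Shifting their variables by $\delta$ multiplies the joint density by at most $\exp(q\sqrt{2q}\,\delta)\le3$. Hence, for every Borel $H\ge0$,
$$\mathbb EH(Y^l)\le3\,\mathbb EH(Y).\tag{5}$$

The vectors $Y^{l-1}$ and $Y^l$ differ only in coordinate $l$, so $x_l(Y^{l-1})=x_l(Y^l)$. This gives the telescoping identity
$$x_1(Y)-x_\ell(Y^\ell)=\sum_{l<\ell}\big[x_l(Y^l)-x_{l+1}(Y^l)\big].$$
Applying (5) to each term gives $\mathbb E|x_1(Y)-x_\ell(Y^\ell)|\le3\omega$. Since $Y^\ell=Y+\delta\mathbf 1$ has the law of $Y$, we also have $\mathbb E|x_\ell(Y^\ell)-x_1(Y^\ell)|\le\omega$. Thus
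$$\mathbb E|x_1(Y)-x_1(Y+\delta\mathbf 1)|\le4\omega .$$

By (i), this step can be repeated $M$ times, so $\mathbb E|x_1(Y)-x_1(Y+\pi\mathbf 1)|\le4M\omega$. Rotation by $\pi$ preserves the law of $Y$ and negates $\cos Y_j$. Consequently,
$$2\big|\mathbb E[x_1(Y)\cos Y_j]\big|=\big|\mathbb E\big[(x_1(Y)-x_1(Y+\pi\mathbf 1))\cos Y_j\big]\big|\le4M\omega .$$
Replacing $x_1$ by $x_k$ changes $\mathbb E[x_1(Y)\cos Y_j]$ by at most $\omega$. $\square$

## VI. Proof of Theorem 1

### A. Upper bounds

By convexity, the regret of (4) against $u^*\in[0,1]^n$ is at most
$$\frac1n\sum_i\rho_i,\qquad\text{where }\ \rho_i=\sum_tg_{i,t}(u_{i,t}-u_i^*).$$
There are at most $n/B^h$ agents of level $h$, and each has $\rho_i\le T$. Together they contribute at most $T/B^h$.

For any other agent $i$, write $Q=Q(i)$. Let $P_i$ count the pairs $s\le t$ of the same type with $s\notin S_{i,t}$. If the agent has $\nu_i$ types, Lemma A.2 and the Cauchy–Schwarz inequality give
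$$\rho_i\le\sqrt{2\nu_iP_i}.\tag{6}$$

*1) Ordered structures.* Use Rule I with $B=2$. Starting from $t_1=1$, set $t_{w+1}=(t_w+d_Q(t_w))\wedge(T+1)$ until $T+1$ is reached. Let $A_w=\{t_w,\dots,t_{w+1}-1\}$, and let all later sets be empty.

Since $s+d_Q(s)$ is nondecreasing, each $A_w$ is $J(Q)$-blind. For the same reason, a counted pair with $s\in A_w$ has $t\in A_w\cup A_{w+1}$. Hence
$$P_i\le\sum_w|A_w|\big(|A_w|+|A_{w+1}|\big)\le2\beta(Q)^2 .$$
By (6), for every $h$,
$$R^*\le\frac{T}{2^h}+\frac2n\sum_{i:\ \mathrm{level}(i)<h}\beta(Q(i)).\tag{7}$$
Taking $h=\lceil\lambda\rceil$ and using (3) gives $R^*\le C\lambda\Psi$.

*2) General structures.* Use Rule II with $h=\lceil\sqrt{\log T}\rceil$ and $B=2^h$, so that $B^h\ge T$. Enlarging a block cannot decrease its delays. The types of agent $i$ are therefore nondecreasing lists, of a fixed length at most $h$, with entries in $\{0,\dots,h\}$. It follows that $\nu_i\le\binom{2h}h\le4^h$.

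For $k\ge1$, cut $[T]$ into consecutive windows of length $B^{k-1}$, the last possibly shorter. For $k=0$, use windows of length one. Let $A_{k,w}$ be the set of rounds $s$ in window $w$ with $k_Q(s)=k$. These sets partition $[T]$. They are $J(Q)$-blind, because $k_Q(s)=k\ge1$ implies $d_Q(s)>B^{k-1}$.

A counted pair has $k_Q(s)=k_Q(t)=k$ and $0\le t-s<B^k$ for some $k$. Therefore
$$P_i\le\sum_{k,w}\sum_{b=0}^B|A_{k,w}|\,|A_{k,w+b}|\le(B+1)\beta(Q)^2 .$$
Combining this with (3) and (6), and recalling that $\Psi\ge1/2$, we obtain
$$R^*\le1+hB\,2^h\sqrt{2(B+1)}\;\Psi\le2^{C\sqrt{\log T}}\Psi .$$

*3) The bound $CT^{2/3}\Psi^{1/3}$.* Use Rule I with $h=1$. For each $t$, the set $\{s\le t:\ t-s<d_Q(s)\}$ is blind, so it has at most $\beta(Q)$ elements. Thus $P_i\le T\beta(Q)$. By (3), (6) and Cauchy–Schwarz,
$$R^*\le T/B+\sqrt{2TB\Psi}.$$
Now take $B=\lceil2(T/\Psi)^{1/3}\rceil$.

### B. Lower bound

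**Lemma 2.** *Let $\mathcal J$ be a family of disjoint segments, each with at most $\ell$ endpoints. Then*
$$R^*(\mathbf I)\ge\frac{c}{n\log^{3/2}\ell}\sum_{J\in\mathcal J}\beta(J).$$
*The logarithmic factor can be omitted if each $J\in\mathcal J$ has a single agent that attains the maximum in (2) for all $s$.*

*Proof.* By keeping either the odd or the even segments from left to right, we retain at least half of the sum and make the sets $V(J)$ disjoint. Links outside the retained segments get zero cost. The costs on different retained segments are drawn independently, as follows.

Fix $J$ and a partition $\mathcal A$ attaining $\beta(J)$. For each $s$, choose $(i_s,e_s)$ attaining the maximum in (2). For each $A\in\mathcal A$, draw an independent copy $Y^A$ of the vector in Theorem 2, with coordinates indexed by $V(J)$ in order. Put $\varepsilon=1/(2M+1)$. For $s\in A$ and $e\in J$, define
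$$\sigma_s=\cos Y^A_{i_s},\qquad f_{e,s}(x,y)=\tfrac13|x-y|+\tfrac\varepsilon3\,\mathbf 1\{e=e_s\}\,\sigma_s\,\big(x-\tfrac12\big).$$
These costs lie in $\mathcal C$, since $(\sqrt2+1)/3<1$.

*The team's cost.* Fix a strategy and a round $t\in A$. Condition on the team's randomness and on all the drawn vectors except $Y^A$. Then $U_{i,t}=x_i(Y^A)$ for Borel functions $x_i$, $i\in V(J)$.

The coordinate $Y_i^A$ enters only the costs $f_{e_s,s}$ with $s\in A$ and $i_s=i$. None of these is indexed by $K_i^t$. This is clear for $s\ge t$. For $s<t$ it follows from (1), because blindness gives $t-s<d_J(s)=d_i(e_s,s)$. Hence $x_i$ does not depend on coordinate $i$.

Since $\mathbb E\sigma_t=0$, Theorem 2(iii) shows that the conditional expectation of the sum of the round-$t$ costs on $J$ is at least
$$\tfrac13\omega-\tfrac\varepsilon3(2M+1)\omega=0 .$$
Summing over rounds and segments, the team's expected total cost is nonnegative.

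*The cost in hindsight.* Give all agents of $V(J)$ the same decision, the better of $0$ and $1$. The costs on $J$ then sum to
$$-\frac\varepsilon6\Big|\sum_{A\in\mathcal A}X_A\Big|,\qquad\text{where }\ X_A=\sum_{s\in A}\sigma_s .$$
The variables $X_A$ are independent. By Theorem 2(i) and (ii), they are symmetric and satisfy $\mathbb E|X_A|\ge|A|/4$.

Khintchine's inequality [18] states that $\mathbb E|\sum_j\pm a_j|\ge(\sum_ja_j^2/2)^{1/2}$ for independent uniform signs. Applying it conditionally on the magnitudes $|X_A|$, and then using Jensen's inequality, gives
$$\mathbb E\Big|\sum_AX_A\Big|\ge\frac1{\sqrt2}\,\mathbb E\Big(\sum_AX_A^2\Big)^{1/2}\ge\frac1{\sqrt2}\Big(\sum_A(\mathbb E|X_A|)^2\Big)^{1/2}\ge\frac{\beta(J)}{4\sqrt2}.$$
The sets $V(J)$ are disjoint, so these choices form a single comparator. Summing over $J$ and dividing by $n$ bounds the regret from below on average over our costs, and hence for some fixed cost sequence.

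*A single agent.* Suppose that $i_s=i$ for all $s$. Then $Y^A_i$ is the only coordinate of $Y^A$ that enters the costs, so $x_i$ is constant. It follows that
$$|\mathbb E[\sigma_tx_{e_t}]|=|\mathbb E[\sigma_t(x_{e_t}-x_i)]|\le\omega ,$$
and the argument works with $\varepsilon=1$. $\square$

Now take a family attaining $\Psi$. At most $n\Psi/(2T)$ of its segments have more than $2T/\Psi$ links. Since $\beta\le T$, these contribute at most $\Psi/2$. Applying Lemma 2 to the remaining segments gives $R^*\ge c\lambda^{-3/2}\Psi$. This completes the proof of Theorem 1. $\square$

### C. Extension to trees

Theorem 1 also holds when the links form a tree of maximum degree $\kappa$. Segments are then connected sets of links, and the constants depend on $\kappa$. The proof needs four changes.

1. The bound on subgradients becomes $|g_{i,s}|\le\kappa$.

2. Levels are assigned by separators. A tree with $N$ vertices has at most $N/k$ vertices whose removal leaves components of size less than $k$. To find them, root the tree, repeatedly select a deepest vertex whose remaining subtree has at least $k$ vertices, and detach that subtree. Use $k=B^h$ to select the agents of level $h$. Within each resulting $j$-block, use $k=B^{j-1}$ to select those of level $j-1$. Then (3) and Lemma 1 hold as before.

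3. In Lemma 2, list $V(J)$ in depth-first order. The sum of absolute differences along this list is at most twice the sum over the links of $J$, so it suffices to halve $\varepsilon$.

4. To make the sets $V(J)$ disjoint, order the segments by the depth of their top vertices. An earlier segment that meets $V(J)$ must contain the top vertex of $J$, so there are at most $\kappa-1$ such segments. Greedy coloring therefore gives a vertex-disjoint subfamily carrying at least $1/\kappa$ of the sum.

## VII. Proofs of the corollaries

*Proof of Corollary 1.* The structure $\mathbf I_\tau$ is ordered. If $|J|=k$, the leftmost agent and the rightmost link attain the maximum in (2) for every $s$. The blind sets are exactly those of diameter less than $\tau(k)$, so $\beta(J)^2\asymp T(\tau(k)\wedge T)$.

For $k<n$, the chain contains at least $n/(4k)$ disjoint segments of $k$ links. The second assertion of Lemma 2 gives the lower bound.

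For the upper bound, take $2^h\ge T$ in (7). At most $n/2^{j-1}$ agents have level $j-1$, and their segments $J(Q(i))$ have at most $2^j$ links. Summing over $j$ gives the claim.

The upper bounds in (a) and (b) follow by summing geometric series, except that for $\alpha=2$ there are $O(\log T)$ terms of constant size. The lower bounds follow by taking $k=1$, $k=\lceil T^{1/\alpha}\rceil$ or $k=r+1$. $\square$

*Proof of Corollary 2.* Let $N_J$ count the rounds $s<T$ in which some agent of $V(J)$ loses a report about a link of $J$. These rounds form a blind set. Conversely, they include every element of any blind set except possibly its last. By the triangle inequality for the Euclidean norm,
$$\max\{\sqrt T,N_J\}\le\beta(J)\le\sqrt T+N_J .$$

In (a) we have $N\le N_J\le2N|J|$. This gives the upper bound, and single-link segments give the lower bound.

In (b), put $k=\lceil p^{-1/2}\rceil$. A segment of $k$ links involves at least $1/p$ reports per round, so $\mathbb EN_J\ge cT$. Packing such segments gives $\mathbb E\Psi\ge cT/k$.

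In the other direction, segments longer than $k$ contribute at most $T/k$ to $\Psi$. Over any disjoint family of the remaining segments, $\sum_JN_J$ is at most the total number of lost reports at distance at most $k$. This number has expectation at most $2knTp$. Hence
$$\mathbb E\Psi\le\sqrt T+T/k+2kTp\le\sqrt T+5\sqrt p\,T.\qquad\square$$

## Appendix

The two lemmas below are standard in substance; see [12] and [11], respectively.

**Lemma A.1.** *With its randomness fixed, every strategy is admissible. Conversely, for admissible rules $u_{i,t}$ and any integer $N\ge1$, some deterministic strategy satisfies $|U_{i,t}-u_{i,t}|\le1/N$ on every cost sequence. In particular, the worst-case regret of any admissible family is an upper bound on $R^*(\mathbf I)$.*

*Proof.* The first claim follows by induction on $t$.

For the second, $\mathcal C$ is a Polish space under the supremum norm. By the Borel isomorphism theorem [19], there is a Borel injection $\iota_{i,t}:\mathcal C^{K_i^t}\to[0,1)$ with a Borel left inverse. Let agent $i$ play
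$$U_{i,t}=\frac{\big(\lfloor Nu_{i,t}\rfloor\wedge(N-1)\big)+\iota_{i,t}}{N}.$$
The fractional part of $NU_{i,t}$ reveals all costs indexed by $K_i^t$. By induction, every agent can recover the costs needed to compute its decision. The regret changes by at most $\sqrt2\,T/N$, which tends to zero as $N\to\infty$. $\square$

No such encoding is needed when $K_i^t=F_i^t$, as in both corollaries.

**Lemma A.2.** *Let $S\subseteq[T]$ be nonempty. For $t\in S$, let $|g_t|\le2$ and $S_t\subseteq S\cap[t-1]$. Put*
$$P=\sum_{t\in S}\big|(S\cap[t])\setminus S_t\big|,\qquad\eta=\frac1{\sqrt{32P}},\qquad x_t=\Pi\Big(\frac12-\eta\sum_{s\in S_t}g_s\Big).$$
*Then $\sum_{t\in S}g_t(x_t-x)\le\sqrt{2P}$ for every $x\in[0,1]$.*

*Proof.* Let $G_t=\sum_{s\in S\cap[t]}g_s$. The point $z_t=\Pi(\frac12-\eta G_t)$ minimizes $G_tz+(z-\frac12)^2/(2\eta)$ over $[0,1]$. By induction, $\sum_{s\in S\cap[t]}g_sz_s$ is at most this minimum. Hence $\sum_{t\in S}g_t(z_t-x)\le1/(8\eta)$.

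Also, $|x_t-z_t|\le2\eta\,|(S\cap[t])\setminus S_t|$. The sum in question is therefore at most $1/(8\eta)+4\eta P=\sqrt{2P}$. $\square$
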